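# ON THE EXISTENCE OF GLOBAL OBSERVERS WITH BOUNDED STATE FOR AUTONOMOUS TRIANGULAR SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The switching observers of Boskos and Tsinias keep passing to gains designed for larger and larger states, even when the plant is at rest. We study when this escalation can be avoided. For smooth, autonomous, forward complete triangular systems with nonvanishing couplings, we give a necessary and sufficient condition for the existence of a time-invariant, locally Lipschitz global observer whose state is uniformly bounded along bounded solutions of the plant. The condition always holds in dimension two and fails for an analytic system of dimension three. The polynomial system $\dddot y=\ddot y-\dot y^5$ satisfies it, and yet every trajectory of every time-invariant global observer with $C^2$ dynamics, of any finite order, is unbounded. Finally, for Lipschitz observers that switch at prescribed times and converge from a unit ball of initial states, no growth rate of the gain suffices for all third-order systems, even if look-ahead is allowed.

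**Mathematics Subject Classifications.** 93B53, 93B07, 93C10

## I. INTRODUCTION

High-gain observers [6] need a bound on the state, unless the nonlinearities are globally Lipschitz. Several ways of dispensing with this bound are known; see for instance [1], [3], [4], [7], [8], [14]. Boskos and Tsinias [3] proved that, for triangular systems whose couplings are nonzero almost everywhere along solutions, forward completeness is enough. They switch through an infinite sequence of observers, the $m$th of which is designed for initial states of norm at most $m$. The same scheme is used in [4] and [14], and the gains of Karafyllis and Kravaris [7] are likewise increasing functions of time. These designs keep escalating along every solution, including an equilibrium.

Bounded gains have been obtained under stronger hypotheses. Astolfi and Praly [1] tune the gain by an estimator of the state norm, which stays bounded for bounded outputs when the system is output-to-state stable [13]. Lei, Wei and Lin [8] use an adaptive gain when all solutions are bounded. In the present work we show that forward completeness alone does not suffice, and we identify exactly what must be added.

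We consider forward complete systems

$$\dot x=f(x),\qquad y=h(x),\qquad x\in\mathbb R^n,\ y\in\mathbb R,\tag{1.1}$$

with $f$ and $h$ locally Lipschitz. In Section II we derive obstructions that apply to observers of every finite order (Propositions 2.1–2.3). Section III concerns the autonomous case of the triangular systems of [3], with $C^\infty$ data and nonvanishing couplings:

$$\dot x_i=f_i(x_1,\dots,x_i)+a_i(x_1)x_{i+1}\ \ (i<n),\qquad \dot x_n=f_n(x),\qquad y=x_1,\tag{1.2a}$$

$$a_i(s)\ne0,\qquad s\in\mathbb R,\ i=1,\dots,n-1.\tag{1.2b}$$

Our main result (Proposition 3.1) states that a forward complete system (1.2) has a bounded observer, in the sense of Definition 1.2, if and only if condition H below holds. The condition covers output-to-state stable systems, systems with bounded solutions, and all planar systems of this class (Corollary 3.1). Sections IV and V concern the family

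$$\dot x_1=x_2,\quad \dot x_2=x_3,\quad \dot x_3=-x_2^5+q(E)x_3,\quad y=x_1,\qquad E:=\tfrac16x_2^6+\tfrac12x_3^2.\tag{1.3}$$

For $q=\log(2+E)$ there is no bounded observer (Proposition 4.1). For $q=1$ there is a locally Lipschitz one, but none with $C^2$ dynamics (Proposition 4.2). Other choices of $q$ force arbitrarily fast growth of the gain in the switching observers of Definition 5.1 (Proposition 5.1). The classical counterexamples to global output feedback [9] rest on finite escape time, whereas all these systems are forward complete. No measurement noise is involved.

Our negative results do not cover non-Lipschitz observers, observers that rely on one exact initial state, or switching times that depend on the output.

*Notations and Definitions*

We write $|\cdot|$ for the Euclidean norm and the induced matrix norm, and a prime for transposition. In any dimension, $B_r$ is the closed ball of radius $r$ about zero and $\pi_r$ is the nearest-point projection onto it. The class of continuous nondecreasing maps $\mathbb R_{\ge0}\to\mathbb R_{\ge0}$ is denoted by $\mathcal N$. A solution is called bounded if it is bounded in forward time. The letter $C$ denotes constants that may change from line to line. By forward completeness, the function

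$$\beta(t,R):=\max\{|x(s)|:0\le s\le t,\ |x(0)|\le R\}$$

is finite, continuous and nondecreasing in each argument.

**Definition 1.1.** *An observer of order $m$ for (1.1) is a system*

$$\dot z=g(z,y),\qquad \hat x=\psi(z,y),\qquad z\in\mathbb R^m,\tag{1.4}$$

*with $g$ locally Lipschitz and $\psi$ continuous, such that for all $x(0)$ and $z(0)$ the solution exists for all $t\ge0$ and $x(t)-\hat x(t)\to0$.*

A time-varying design can be put in the form (1.4) by adjoining a clock to its state. The next definition excludes this. It keeps every gain that is a continuous function of $(z,y)$ bounded along bounded solutions of the plant.

**Definition 1.2.** *An observer is bounded if for every $R>0$ there is $R'>0$ such that $\sup_t|x(t)|\le R$ and $|z(0)|\le R$ imply $\sup_t|z(t)|\le R'$. If such an observer exists, we say that the Bounded Observer Design Problem (B-ODP) is solvable.*

Our condition forbids an unbounded solution to imitate the output of a bounded one too fast.

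**H** *There exist $\gamma\in\mathcal N$ and constants $\Lambda_R\ge0$, $R>0$, with the following property. If $x,\bar x$ are solutions with outputs $y,\bar y$, if $\sup_t|\bar x(t)|\le R$, and if*

$$\int_0^\infty e^{\Lambda_Rt}\,\gamma(|y(t)|)\,|y(t)-\bar y(t)|\,dt<\infty,\tag{1.5}$$

*then $x$ is bounded.*

**Remark 1.1.** Condition H remains valid if $\gamma$ or $\Lambda_R$ is increased. It is invariant under diffeomorphisms of the state space.

## II. THE GENERAL CASE

The obstructions have a common source: a rapidly decaying input can be offset by a change of the initial state of the observer. We find this state by integrating backward from infinity, as in the classical construction of wave operators for flows [10].

**Lemma 2.1.** *Let $T<T'\le\infty$ and $\bar z\in C^1([T,T');\mathbb R^m)$. Suppose that $G(t,z)$ is continuous on the tube $|z-\bar z(t)|\le1$, $T\le t<T'$, and satisfies there*

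$$|G(t,z)-\dot{\bar z}(t)|\le \ell(t)|z-\bar z(t)|+d(t),$$

*with $\ell,d\ge0$ continuous. Put*

$$\eta(t):=\int_t^{T'}\exp\Big(\int_t^s\ell\Big)d(s)\,ds.$$

*If $\eta(T)<1$, then $\dot z=G(t,z)$ has a solution on $[T,T')$ with $|z-\bar z|\le\eta$.*

**Proof.** Let $T_j\uparrow T'$ and solve backward from $z_j(T_j)=\bar z(T_j)$. While $z_j$ is in the tube, Gronwall's inequality gives $|z_j(t)-\bar z(t)|\le\eta(t)\le\eta(T)<1$. Hence $z_j$ extends to $[T,T_j]$. By the Arzelà–Ascoli theorem, a subsequence converges locally uniformly to the required solution. ∎

**Proposition 2.1.** *If the B-ODP is solvable for (1.1), then H holds.*

**Proof.** Choose $\gamma\in\mathcal N$, $\gamma\ge1$, so that $\gamma(s)$ is a Lipschitz constant of $g$ on $B_s\times[-s,s]$. Let $\bar x$ be a solution contained in $B_R$, and let $\bar z$ be the response of the observer with $\bar z(0)=0$. There is a number $S$, depending only on $R$, with $|\bar z|+1\le S$ and $|\bar y|\le S$. Put $\Lambda_R:=\gamma(S)$. For $|z-\bar z|\le1$ and any $y$,

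$$|g(z,y)-g(\bar z,\bar y)|\le\Lambda_R|z-\bar z|+\Lambda_R\gamma(|y|)|y-\bar y|.$$

Assume (1.5). For large $T$, Lemma 2.1 gives a solution of $\dot z=g(z,y(t))$ on $[T,\infty)$ with $|z|\le S$. By time invariance, $x-\psi(z,y)\to0$. By (1.5), every interval $[t-1,t]$ with $t$ large contains an instant at which $|y|\le S+1$. At these instants $|x|\le C$. Hence $|x(t)|\le\beta(1,C)$ for large $t$. ∎

When the imitated output is constant, boundedness fails for individual trajectories, and it cannot be restored in the $C^2$ case by discarding a null set of initial states.

**Proposition 2.2.** *Suppose that (1.1) has an unbounded solution whose output is $O(e^{-\lambda t})$ for every $\lambda>0$.*

(i) *For every observer and every continuous input $u(t)\to0$, the equation $\dot z=g(z,u(t))$ has no bounded solution.*

(ii) *Let $g$ be $C^2$, and suppose that for each $x(0)$ the requirements of Definition 1.1 are imposed only for almost every $z(0)$. Then the initial states of the bounded solutions of $\dot z=g(z,0)$ form a null set.*

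**Proof.** Let $x$ be the given solution and $y$ its output.

(i) If a bounded solution existed, a sequence of its time shifts would converge to a bounded solution $\bar z$ of $\dot z=g(z,0)$. Lemma 2.1, with constant $\ell$ and $d=\ell|y|$, would give a bounded solution of $\dot z=g(z,y(t))$ on some $[T,\infty)$. Then $\hat x$ would be bounded, which contradicts $x-\hat x\to0$.

(ii) Otherwise, for some $N$, the compact set $Z$ of points $p$ whose solution $\bar z_p$ stays in $B_N$ has positive measure. Let $\ell\ge1$ bound the first two derivatives of $g$ on $B_{N+1}\times[-1,1]$. After a time shift of $x$, we have $|y(t)|\le\frac14e^{-3\ell t}$ for all $t\ge0$. For $p\in Z$, Lemma 2.1 gives a solution $z_p$ driven by $y$ with $|z_p-\bar z_p|\le\frac18e^{-3\ell t}$.

For $p,\tilde p\in Z$ put $\Delta:=\bar z_p-\bar z_{\tilde p}$ and $D:=z_p-z_{\tilde p}-\Delta$. Averaging $\partial g/\partial z$ over the two segments, we obtain

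$$\dot\Delta=\bar J\Delta,\qquad \dot D=JD+(J-\bar J)\Delta,\qquad |J|,|\bar J|\le\ell,\qquad |J-\bar J|\le\tfrac\ell2e^{-3\ell t}.$$

Since $|\Delta|\le e^{\ell t}|p-\tilde p|$ and $e^{\ell t}D(t)\to0$, Gronwall's inequality in reverse time yields

$$|D(0)|\le\int_0^\infty\tfrac\ell2e^{-\ell s}|p-\tilde p|\,ds=\tfrac12|p-\tilde p|.$$

Thus $p\mapsto z_p(0)$ is bi-Lipschitz, and its image has positive measure. From each point of this image the estimate is bounded, so convergence fails. This is a contradiction. ∎

For $C^2$ observers a single exponential rate, however small, is already an obstruction.

**Proposition 2.3.** *Suppose that (1.1) has an unbounded solution with $y(t)-y^*=O(e^{-\alpha t})$, for some $y^*\in\mathbb R$ and $\alpha>0$. Then, for every observer with $g\in C^2$, the equation $\dot z=g(z,y^*)$ has no bounded solution.*

**Proof.** Suppose it has one. Its $\omega$-limit set is compact and invariant, and hence carries an invariant probability measure. By Oseledets' theorem [11], [2], the variational equation along almost every orbit is Lyapunov regular. Precisely, there is a bounded solution $\bar z$ whose variational equation has a fundamental matrix $X(t)$, with columns $X_i(t)$, such that

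$$\tfrac1t\log|X_i(t)|\to\chi_i\in\mathbb R,\qquad \tfrac1t\log|\det X(t)|\to\textstyle\sum_i\chi_i .$$

Let $S(t):=X(t)\operatorname{diag}(e^{-\chi_it})$. By Cramer's rule, $|S(t)|+|S(t)^{-1}|\le e^{o(t)}$.

Choose $\sigma\in(0,\alpha)$ with $\nu_i:=\chi_i+\sigma\ne0$ for all $i$. The substitution $z=\bar z+e^{-\sigma t}S(t)u$ transforms $\dot z=g(z,y(t))$ into

$$\dot u_i=\nu_iu_i+Q_i(t,u).$$

For $u\in[-1,1]^m$ and large $t$, Taylor's formula gives

$$|Q(t,u)|\le Ce^{\sigma t}|S^{-1}|\big(e^{-2\sigma t}|S|^2+e^{-\alpha t}\big)\to0.$$

Take $T$ such that $|Q|\le\min_i|\nu_i|$ for $t\ge T$, and define

$$(\mathcal Tu)_i(t):=\begin{cases}\int_T^te^{\nu_i(t-s)}Q_i(s,u(s))\,ds,&\nu_i<0,\\[2pt] -\int_t^\infty e^{\nu_i(t-s)}Q_i(s,u(s))\,ds,&\nu_i>0.\end{cases}$$

This operator maps $C^0([T,\infty);[-1,1]^m)$ into itself. It is continuous for locally uniform convergence and has equicontinuous range. By the Schauder–Tychonoff theorem it has a fixed point. The corresponding $z$ is a bounded response to $y$, so $\hat x$ is bounded. This contradicts $x-\hat x\to0$. ∎

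## III. TRIANGULAR SYSTEMS

We now show that H is the only obstruction for (1.2). The $i$th component of the map $x\mapsto(y,\dot y,\dots,y^{(n-1)})$ equals $a_1(x_1)\cdots a_{i-1}(x_1)x_i$ plus a function of $x_1,\dots,x_{i-1}$. By (1.2b), this map is a diffeomorphism of $\mathbb R^n$. Let $\Psi$ be its inverse. In the new coordinates, again denoted by $x$, the system reads

$$\dot x=f(x)=Ax+b\varphi(x),\qquad y=x_1,\tag{3.1}$$

where $Ax=(x_2,\dots,x_n,0)'$ and $b=(0,\dots,0,1)'$. The quantity to be estimated is $\Psi(x)$.

We need the following variant of the high-gain estimate with a varying gain (compare [6], [7], [12]). It is proved in the Appendix.

**Fact I.** *Let $\rho,\mu:\mathbb R\to[1,\infty)$ be nondecreasing and locally Lipschitz. There exist $c\in\mathbb R^n$, $C_0>0$ and a nondecreasing $L\in C^1(\mathbb R;[1,\infty))$ such that the system*

$$\dot z=F_{\rho,\mu}(z,w,y):=Az+b\varphi(\pi_{\rho(w)}z)+\big(c_1L(w),\dots,c_nL(w)^n\big)'(\pi_{\rho(w)}y-z_1)$$

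*has the following properties for every $C^1$ function $w$ with $0\le\dot w\le1$.*

(a) *If $|z(0)|\le N$ and $w(t)\le N$, then $|z(t)|\le C_N$, where $C_N$ is independent of $t$, of $w$ and of the continuous input $y$.*

(b) *If $y$ is the output of a solution of (3.1) with $|x(t)|\le\rho(w(t))$ for $t\ge t_1$, then for $t\ge t_1$*

$$\mu(w(t))|x(t)-z(t)|\le C_0L(w(t_1))^n|x(t_1)-z(t_1)|\exp\Big(-\int_{t_1}^t\mu(w)\Big).$$

**Proposition 3.1.** *Let (1.2) be forward complete. The B-ODP is solvable if and only if H holds. In that case there is a bounded observer of order $2n+2$ whose error is $O(e^{-t})$ along every trajectory.*

**Proof.** Necessity is Proposition 2.1. Assume H for (3.1), with $\gamma\ge1$ locally Lipschitz. For each integer $k\ge1$, choose a Lipschitz constant $\lambda_k\ge\Lambda_{k+1}+1$ of $f$ on $B_{k+2}$. Let $\chi:\mathbb R\to\mathbb R_{\ge0}$ be locally Lipschitz, vanish exactly at the positive integers, and satisfy

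$$\chi(w)=\lambda_k(k-w),\qquad k-\tfrac12\le w\le k.$$

Put $\rho(w):=\max\{1,w\}$, and choose a nondecreasing locally Lipschitz $\mu$ with

$$\mu(w)\ge1+\gamma(\rho(w)),\qquad \mu(k-\tfrac12)\ge\lambda_k+2.\tag{3.2}$$

Consider the system

$$\dot z=F_{\rho,\mu}(z,w,y),\tag{3.3a}$$

$$\dot v=-(\mu(w)-1)v+r,\qquad r:=\gamma(|y|)|y-z_1|+|z-\pi_{\rho(w)}z|,\tag{3.3b}$$

$$\dot w=\min\{1,\chi(w)+|v|\}.\tag{3.3c}$$

It is locally Lipschitz, and its solutions exist for all $t\ge0$ by Fact I(a).

The variable $w$ replaces the switching index of [3]. It can halt at the integer $k$ only if the residual $r$ decays, in an integral sense, at the rate $\lambda_k$. Searches that halt on weakly attracting sets have been used for parameter estimation in [15].

Since $r\ge0$ and $\mu\ge2$, we have

$$v(t)\ge-|v(0)|e^{-t};\qquad v(t)\ge v(s)e^{-\mu(N)(t-s)}\ \text{ if } s\le t,\ v(s)\ge0,\ w(t)\le N.\tag{3.4}$$

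For an integer $N\ge1$, say that a solution of (3.1), (3.3) has *size $N$* if $|x(0)|$, $|z(0)|$, $|v(0)|$ and $|w(0)|$ are at most $N$.

**Claim 1.** *If a solution has size $N$ and $\sup_t|x(t)|\le N$, then $(z,v,w)$ is bounded by a constant depending only on $N$.*

While $w\le N$, Fact I(a) gives such bounds for $z$, $r$ and $v$. Suppose that $w$ first reaches $N$ at time $t_1$. For $t\ge t_1$ we have $|x|\le\rho(w)$, so (3.2) and Fact I(b) give

$$r\le\mu(w)|x-z|\le C\exp\Big(-\int_{t_1}^t\mu(w)\Big).$$

Variation of constants in (3.3b) then yields

$$|v(t)|\le C_1\exp\Big(-\int_{t_1}^t(\mu(w)-1)\Big),\tag{3.5}$$

with $C_1$ depending only on $N$.

Fix an integer $k>N$ with $\delta:=C_1e^{-(k-1/2-N)}<\frac12$. Suppose that $w(s)=k-\frac12$ for some $s$. Then $s-t_1\ge k-\frac12-N$, and (3.2), (3.5) give $|v(t)|\le\delta e^{-(\lambda_k+1)(t-s)}$ for $t\ge s$. As long as $u:=k-w\ge0$, we have $\dot u\ge-\lambda_ku-|v|$, and therefore

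$$e^{\lambda_k(t-s)}u(t)\ge\tfrac12-\delta>0.$$

Hence $w<k$ at all times. Together with (3.5) and Fact I(a), this proves the claim.

**Claim 2.** *If $w$ is bounded, then it converges to a positive integer $k$, and $\limsup_{t\to\infty}|x(t)|\le k$.*

The function $w$ is nondecreasing, and its limit must be a zero $k$ of $\chi$. For large $t$, the function $u:=k-w$ satisfies $0\le\lambda_ku\le\frac12$, and so

$$\dot u\le-\lambda_ku-\min\{\tfrac12,|v|\}.$$

Since $u\ge0$, it follows that $\int^\infty e^{\lambda_kt}\min\{\frac12,|v|\}\,dt<\infty$.

By (3.4), $v(s)\ge\frac12$ implies $v\ge\frac12e^{-\mu(k)}$ on $[s,s+1]$, which is impossible for large $s$. With the first inequality of (3.4), this shows that $|v|\le\frac12$ eventually. Thus $e^{\lambda_kt}v$ is integrable. By (3.3b),

$$\int_0^Te^{\lambda_kt}r\,dt=\big[e^{\lambda_kt}v\big]_0^T+\int_0^T(\mu(w)-1-\lambda_k)e^{\lambda_kt}v\,dt .$$

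Letting $T\to\infty$ along a sequence with $e^{\lambda_kT}v(T)\to0$, we get

$$\int_0^\infty e^{\lambda_kt}r\,dt<\infty.\tag{3.6}$$

Next we find a solution of the plant near $z$. By Fact I(a), $z$ and $\dot z$ are bounded. The function $\operatorname{dist}(z,B_k)\le r$ is therefore Lipschitz and integrable, so it tends to zero. Moreover,

$$|\pi_{\rho(w)}y-z_1|\le|y-z_1|+|\pi_{\rho(w)}z_1-z_1|\le r,$$

whence $|\dot z-f(z)|\le Cr$.

Apply Lemma 2.1 to the curve $z$, with $G=f$, $\ell=\lambda_k$ and $d=Cr$. By (3.6), $\eta(t)=O(e^{-\lambda_kt})$. Take $T$ such that $|z|\le k+\frac12$ and $\eta\le\frac12$ on $[T,\infty)$. We obtain a solution $\bar x$ of (3.1) on $[T,\infty)$ with $|\bar x-z|\le\eta$ and $|\bar x|\le k+1$.

If $|y|>k+2$, then $|y-z_1|\ge1$. Hence $\gamma(|y|)\le\gamma(k+2)+r$ in all cases, and

$$\gamma(|y|)|y-\bar y|\le r+\gamma(|y|)\eta\le2r+\gamma(k+2)\eta .$$

Since $\Lambda_{k+1}\le\lambda_k-1$, condition (1.5) holds with $R=k+1$ after a time shift. By H, the solution $x$ is bounded.

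All components of $x-\bar x$ are now Lipschitz in $t$. The first is integrable, and each of the others is the derivative of the preceding one. Repeated use of Barbalat's lemma gives $x-\bar x\to0$. Hence $x-z\to0$, which proves the claim.

**Claim 3.** *For every $N$ there is $R_N$ such that, along all solutions of size $N$, the inequality $w(t)\le N$ implies $|x(t)|\le R_N$.*

Otherwise there are solutions $(x^j,z^j,v^j,w^j)$ of size $N$ and times $t_j$ with $w^j(t_j)\le N$ and $|x^j(t_j)|\to\infty$. Let $s_j$ be the last time before $t_j$ at which $|x^j|=N+1$. Since $|x^j(t_j)|\le\beta(t_j-s_j,N+1)$, we have $t_j-s_j\to\infty$.

The states at the times $s_j$ form a bounded sequence. Indeed, $|w^j(s_j)|\le N$, $|z^j(s_j)|\le C_N$ and $v^j(s_j)\ge-N$. Also, $v^j(s_j)\le e^{(2N+1)\mu(N)}$ for large $j$. If not, (3.4) would give $\dot w^j=1$ on $[s_j,s_j+2N+1]\subset[s_j,t_j]$, and $w^j(t_j)$ would exceed $N$.

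Pass to a convergent subsequence of these states. By continuous dependence, the solution starting at the limit satisfies $w(t)\le N$ and $|x(t)|\ge N+1$ for all $t\ge0$. This contradicts Claim 2.

*Completion of the design.* Choose nondecreasing locally Lipschitz functions $\rho^*,\mu^*\ge1$ such that $\rho^*(N-1)\ge R_N+N+1$ for all integers $N\ge1$, and such that $\mu^*(w)$ is a Lipschitz constant of $\Psi$ on $B_{\rho^*(w)}$. Along every solution,

$$|x(t)|\le\rho^*(w(t))\quad\text{for all large }t.\tag{3.7}$$

If $w$ is bounded, this follows from Claim 2. If $w\to\infty$, the solution has size $\lceil w(t)\rceil$ for large $t$, and Claim 3 applies.

Now append to (3.3) the equations

$$\dot\zeta=F_{\rho^*,\mu^*}(\zeta,w,y),\qquad \hat x=\Psi(\pi_{\rho^*(w)}\zeta).$$

By (3.7) and Fact I(b), for large $t$,

$$|\Psi(x)-\hat x|\le\mu^*(w)|x-\zeta|=O(e^{-t}).$$

By Claim 1 and Fact I(a), this observer is bounded. Its order is $2n+2$. ∎

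**Remark 3.1.** The radii $R_N$ come from compactness, and we give no formula for them.

**Corollary 3.1.** *Let (1.2) be forward complete. The B-ODP is solvable in each of the following cases:*

(i) *all solutions are bounded;*

(ii) *there are a proper $V\in C^1(\mathbb R^n;\mathbb R_{\ge0})$ and $\sigma\in\mathcal N$ with $\dot V\le-V+\sigma(|y|)$, as holds under output-to-state stability [13];*

(iii) *$n=2$.*

**Proof.** We verify H with $\Lambda_R=0$. Case (i) is trivial. In case (ii), take $\gamma=\sigma$. Then $\sigma(|y|)\le\sigma(R+1)+\gamma(|y|)|y-\bar y|$, so (1.5) implies that $V$ is bounded.

In case (iii), use the coordinates (3.1), put $\gamma(s):=1+\beta(1,s+1)$, and assume (1.5). Suppose that $\dot y(t)=0$ and $s:=|y(t)|\ge R+2$. On $[t,t+1/\gamma(s-1)]$ we have $|\dot y|\le\beta(1,s)$, and hence $|y|\ge s-1$. This interval contributes at least $1$ to (1.5). Therefore $|y|<R+2$ at all sufficiently late critical points of $y$.

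Since $|y|\le R+1$ at arbitrarily late times, it follows that $|y|\le R+2$ eventually. By the mean value theorem, each late interval $[t-1,t]$ contains an instant with $|x_2|\le2(R+2)$. Thus $|x(t)|\le\beta(1,3R+6)$ for large $t$. ∎

**Example 3.1.** In case (iii), condition (1.2b) cannot be replaced by the almost everywhere condition of [3, Proposition 4.1]. The system

$$\dot x_1=-x_1-x_1x_2,\qquad \dot x_2=x_2,\qquad y=x_1$$

satisfies that condition on the invariant set $M=\{x_1\ne0\}$. Its outputs are $y(t)=x_1(0)\exp(-t-x_2(0)(e^t-1))$. The proof of Proposition 2.2(i) uses convergence only along the time shifts of one unbounded solution, which we may take in $M$ with $x_2(0)>0$. So even if convergence is required only for $x(0)\in M$, the observer state is unbounded along the bounded solutions with $x_2=0$.

## IV. APPLICATION TO THIRD-ORDER SYSTEMS (1.3)

In (1.3) the pair $(x_2,x_3)$ oscillates with a frequency of the order of the square of the amplitude of $x_2$. The oscillation of $y=\int x_2$ therefore shrinks as the state grows. The next lemma makes this precise.

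**Lemma 4.1.** *Let $q\in C^\infty(\mathbb R_{\ge0})$ satisfy $0<q(E)\le C(1+E)^{1/12}$, and suppose that*

$$\theta(E):=\int_1^E\frac{ds}{s\,q(s)}\to\infty\quad\text{as }E\to\infty.$$

*Then (1.3) is forward complete. Suppose also that $\epsilon(t):=(\theta^{-1}(t))^{-1/12}$ is integrable on $\mathbb R_{\ge0}$. Then every solution with $E(0)$ sufficiently large satisfies $E(t)\to\infty$ and*

$$|y(t)-y^*|\le C\int_t^\infty\epsilon(s)\,ds\tag{4.1}$$

*for some $y^*\in\mathbb R$. Every value of $y^*$ occurs.*

**Proof.** We have $\dot E=q(E)x_3^2\ge0$. For $E>0$ this gives $\frac d{dt}\theta(E)=x_3^2/E\le2$, and forward completeness follows.

Let $X:=x_3\partial_2-x_2^5\partial_3$, so that $XE=0$. We use homogeneity with respect to the dilations $(x_2,x_3)\mapsto(sx_2,s^3x_3)$, $s>0$. The function $E$ has degree $6$. The operator $X$ raises degrees by $2$, and $x_3\partial_3$ preserves them. A continuous function of degree $j$ on the punctured plane is bounded by $CE^{j/6}$.

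The function $U:=x_2x_3/(4E)$ has degree $-2$, and

$$XU=\frac{x_3^2-x_2^6}{4E}=\frac{x_3^2}{E}-\frac32 .$$

Consequently, for $E\ge1$,

$$\frac d{dt}(\theta(E)-U)=\frac32-q(E)x_3\partial_3U=\frac32+O(E^{-1/4}).$$

If $E(0)$ is large, then $\theta(E(0))\ge2$, and at all times this derivative is at least $1$ and $|U|\le\frac12$. Hence $\theta(E(t))\ge t+1$. In particular $E\to\infty$ and

$$E(t)^{-1/12}\le\epsilon(t+1)\le\int_t^\infty\epsilon.\tag{4.2}$$

The curve $E=1$ is a periodic orbit of $X$. The map $(x_2,x_3)\mapsto(-x_2,-x_3)$ preserves it and commutes with the flow, so $x_2$ has zero mean over a period. Hence there is a smooth function $W$ on the curve with $XW=x_2$. Extend $W$ homogeneously with degree $-1$. Then $XW=x_2$ on the whole punctured plane, and for $E\ge1$

$$W=O(E^{-1/6}),\qquad \frac d{dt}(y-W)=-q(E)x_3\partial_3W=O(E^{-1/12}).$$

Together with (4.2), this gives (4.1). The last assertion holds because (1.3) is invariant under translations of $x_1$. ∎

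**Proposition 4.1.** *For $q(E)=\log(2+E)$, system (1.3) is analytic and forward complete, and the B-ODP is not solvable. Both conclusions of Proposition 2.2 hold. In particular, every trajectory of every observer is unbounded while the plant rests at the origin.*

**Proof.** Here $\theta(E)=\log\log(2+E)+O(1)$ for $E\ge1$. Thus $\epsilon(t)\le\exp(-e^{t-C})$ for large $t$. Lemma 4.1, with $y^*=0$, provides the solution required in Proposition 2.2. ∎

**Remark 4.1.** The right-hand side of the third equation may be changed smoothly on any ball. This preserves forward completeness and a tail of the escaping solution. In particular, the system can be made linear and exponentially stable near the origin. By Proposition 2.2(i), every observer is then unbounded along each solution in the basin of the origin. Examples in every dimension $n>3$ are obtained by placing integrators in front, with the output $y$ of the escaping solution replaced each time by $-\int_t^\infty y$.

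The next result shows that the observer of Proposition 3.1 cannot in general be smoothed, whatever its order.

**Proposition 4.2.** *Consider the forward complete polynomial system*

$$\dot x_1=x_2,\qquad \dot x_2=x_3,\qquad \dot x_3=x_3-x_2^5,\qquad y=x_1.\tag{4.3}$$

(i) *It has a bounded observer of order $8$.*

(ii) *For every observer with $g\in C^2$, the state $z$ is unbounded for all $x(0)$ and $z(0)$.*

**Proof.** If $E(0)>0$, then $E\to\infty$. Otherwise, since $\dot E=x_3^2$, LaSalle's principle would give a nonempty invariant set of the $(x_2,x_3)$-subsystem in $\{x_3=0,\ E>0\}$, and there is none. Thus the bounded solutions are exactly the equilibria $(y^*,0,0)$.

(i) We verify H with $\gamma=1$ and $\Lambda_R=6$. Let $u:=y-y^*$ satisfy $\int_0^\infty e^{6t}|u|\,dt<\infty$. Taylor's formula and the equivalence of norms on quadratic polynomials give, for $0<\delta\le1$,

$$|\dot u(t)|+|\ddot u(t)|\le C\Big(\delta^{-3}\int_t^{t+\delta}|u|+\delta\max_{[t,t+\delta]}|\dddot u|\Big).$$

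Since $\dot E\le2E$, we have $\dddot u=x_3-x_2^5=O(e^{5t/3})$. With $\delta=e^{-2t}$, both terms on the right tend to zero. Hence $E\to0$, and the solution is an equilibrium. Proposition 3.1 now applies.

(ii) For $q=1$ we have $\epsilon(t)=e^{-t/12}$. By Lemma 4.1, the output of every nonconstant solution converges exponentially, and every limit $y^*$ occurs. If $x$ is an equilibrium, $z$ is unbounded by Proposition 2.3. Otherwise $x$ is unbounded and $y$ is bounded, so $x-\psi(z,y)\to0$ forces $z$ to be unbounded. ∎

## V. SWITCHING OBSERVERS

We return to the switching format of [3] and bound the growth of the gain from below. Fix a look-ahead $\tau\ge0$. Write $y_t(s):=y(t+s)$ for $0\le s\le\tau$, and let $\|\cdot\|$ be the maximum norm on $C^0([0,\tau])$.

**Definition 5.1.** *A switching observer consists of prescribed times $0=t_0=t_1<t_2<\cdots$, which either tend to infinity or end with the value $\infty$, and of prescribed systems of arbitrary finite orders*

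$$\dot z_j=g_j(t,z_j,y_t),\quad t\in[t_{j-1},t_{j+1});\qquad \hat x(t)=\psi_j(t,z_j,y_t),\quad t\in[t_j,t_{j+1}).$$

*The maps $g_j,\psi_j$ are continuous, and locally Lipschitz in their last two arguments. For every $x(0)$ and all initial states $z_j(t_{j-1})\in B_1$, the solutions must exist on these intervals and satisfy $x-\hat x\to0$.*

*Let $\bar z_j$ be the solution for $y\equiv0$ with $\bar z_j(t_{j-1})=0$. The gain at rest is the least $\Gamma(t)\in[0,\infty]$ such that each map $p\in\{g_j,\psi_j\}$ in use at time $t$ satisfies*

$$|p(t,z,u)-p(t,\bar z_j(t),0)|\le\Gamma(t)\big(|z-\bar z_j(t)|+\|u\|\big)$$

*whenever $|z-\bar z_j(t)|\le1$ and $\|u\|\le1$.*

**Remark 5.1.** A single time-varying observer is the case $t_2=\infty$. For (1.3), the construction of [3] also fits this definition. The couplings are constant, so its gains and times can be chosen independently of $y$. It starts each system at zero, but it admits initial states in $B_1$ once its bound $\beta$ is replaced by $\beta+1$.

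**Proposition 5.1.** *For every $\kappa\in\mathcal N$ with $\kappa\ge1$ there is a smooth forward complete system (1.3) for which every switching observer, with any look-ahead $\tau$, satisfies*

$$\sup_{t\ge0}\Gamma(t)/\kappa(t)=\infty.$$

**Proof.** Put $K(t):=\kappa(t)+\int_0^t\kappa$ and $\epsilon_0(t):=\exp(-t-K(t)^2)$. Choose a smooth unbounded $\omega\in\mathcal N$ with $\omega(\epsilon_0(t)^{-12})\le t/2$ for large $t$. Define $q$ by

$$\frac1{q(E)}:=(1+E)^{-1/12}+E\,\frac{d\omega}{dE}(E).$$

Then $0<q\le(1+E)^{1/12}$ and $\theta=\omega+O(1)$ on $[1,\infty)$. Hence $\epsilon(t)\le\epsilon_0(t)$ for large $t$.

Note that $\int_t^\infty\epsilon_0\le\epsilon_0(t)$ and $\epsilon_0(t+T)\le e^{-T}\epsilon_0(t)$ for $T\ge0$. By Lemma 4.1 and a time shift, for every $\delta\in(0,1)$ there is a solution with

$$|x(t)|\to\infty,\qquad \|y_t\|\le\delta\epsilon_0(t)\quad\text{for all }t\ge0.$$

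Suppose that $\Gamma\le c_0\kappa$ for some constant $c_0>0$. On $[t_{j-1},t_{j+1})$ we apply Lemma 2.1 to $\bar z_j$, with $G(t,z)=g_j(t,z,y_t)$, $\ell=c_0\kappa$ and $d=c_0\delta\kappa\epsilon_0$. The corresponding function $\eta_j$ satisfies

$$\kappa(t)\eta_j(t)\le c_0\delta\int_t^\infty K(s)^2e^{c_0K(s)-K(s)^2}e^{-s}\,ds\le C\delta e^{-t},$$

where $C$ depends only on $c_0$. Choose $\delta<1/C$. We obtain solutions $z_j$ driven by $y$, with $|z_j-\bar z_j|\le\eta_j<1$, so their initial states lie in $B_1$.

On $[t_j,t_{j+1})$, the resulting estimate differs from the estimate at rest by at most $c_0\kappa(\eta_j+\delta\epsilon_0)=O(e^{-t})$, uniformly in $j$. The estimate at rest tends to zero, because the origin is an equilibrium. Hence $\hat x\to0$ while $|x|\to\infty$, a contradiction. ∎

## APPENDIX

**Proof of Fact I.** Choose $c$ so that $A_c:=A-c\,(1,0,\dots,0)$ is Hurwitz, and let $P>0$ solve $PA_c+A_c'P=-2I$. Let $\ell(w)$ be the Lipschitz constant of $\varphi$ on $B_{\rho(w)}$. Take a continuous nondecreasing function

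$$M(w)\ge\max\{4n|P|,\ 4|P|\ell(w),\ (1+2|P|)\mu(w)\},$$

and define $1/L(w):=\int_w^{w+1}ds/M(s)$. Then $L$ is $C^1$, and

$$L\ge M,\qquad 0\le\frac{dL}{dw}\le\frac{L^2}{4n|P|}.$$

Put $\xi_i:=L(w)^{n+1-i}z_i$ in case (a), and $\xi_i:=L(w)^{n+1-i}(x_i-z_i)$ in case (b). In both cases

$$\dot\xi=LA_c\xi+\frac{\dot L}{L}\operatorname{diag}(n,\dots,1)\,\xi+d,$$

with $d$ given below. Since $0\le\dot w\le1$, it follows that

$$\frac12\frac d{dt}\xi'P\xi\le-\frac34L|\xi|^2+|P||\xi||d|.\tag{A.1}$$

In case (a), $d=Lb\varphi(\pi_{\rho(w)}z)+L^{n+1}c\,\pi_{\rho(w)}y$. While $w\le N$, this is bounded by a constant depending only on $N$. Since $|\xi(0)|\le L(N)^nN$ and $|z|\le|\xi|$, inequality (A.1) proves (a).

In case (b), $\pi_{\rho(w)}x=x$ and $\pi_{\rho(w)}y=y$, so $d=Lb(\varphi(x)-\varphi(\pi_{\rho(w)}z))$. Also,

$$L|x-z|\le|\xi|\le L^n|x-z|.\tag{A.2}$$

Hence $|d|\le\ell(w)|\xi|$, and (A.1) gives

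$$\frac12\frac d{dt}\xi'P\xi\le-\frac L2|\xi|^2\le-\mu(w)\,\xi'P\xi.$$

By the comparison principle [5], (A.2) and $L\ge\mu$, assertion (b) follows with $C_0=(|P||P^{-1}|)^{1/2}$. ∎

## REFERENCES

[1] A. Astolfi and L. Praly, Global complete observability and output-to-state stability imply the existence of a globally convergent observer, *Math. Control Signals Systems* 18 (2006), 32–65.

[2] L. Barreira and Ya. Pesin, *Lyapunov Exponents and Smooth Ergodic Theory*, Amer. Math. Soc., 2002.

[3] D. Boskos and J. Tsinias, Sufficient conditions on the existence of switching observers for nonlinear time-varying systems, arXiv:1111.0414.

[4] D. Boskos and J. Tsinias, Observer design for nonlinear triangular systems with unobservable linearization, arXiv:1204.3284.

[5] W. A. Coppel, *Stability and Asymptotic Behavior of Differential Equations*, Heath, 1965.

[6] J.-P. Gauthier, H. Hammouri and S. Othman, A simple observer for nonlinear systems, applications to bioreactors, *IEEE Trans. Automat. Control* 37 (1992), 875–880.

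[7] I. Karafyllis and C. Kravaris, Non-uniform in time state estimation of dynamical systems, arXiv:math/0612308.

[8] H. Lei, J. Wei and W. Lin, A global observer for observable autonomous systems with bounded solution trajectories, *Proc. 44th IEEE Conf. Decision and Control*, 2005.

[9] F. Mazenc, L. Praly and W. P. Dayawansa, Global stabilization by output feedback: examples and counterexamples, *Systems Control Lett.* 23 (1994), 119–125.

[10] E. Nelson, *Topics in Dynamics I: Flows*, Princeton University Press, 1969.

[11] V. I. Oseledets, A multiplicative ergodic theorem. Lyapunov characteristic numbers for dynamical systems, *Trans. Moscow Math. Soc.* 19 (1968), 197–231.

[12] L. Praly, Asymptotic stabilization via output feedback for lower triangular systems with output dependent incremental rate, *IEEE Trans. Automat. Control* 48 (2003), 1103–1108.

[13] E. D. Sontag and Y. Wang, Output-to-state stability and detectability of nonlinear systems, *Systems Control Lett.* 29 (1997), 279–290.

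[14] D. Theodosis, D. Boskos and J. Tsinias, Observer design for triangular systems under weak observability assumptions, arXiv:1612.00816.

[15] I. Y. Tyukin, E. Steur, H. Nijmeijer and C. van Leeuwen, Adaptive observers and parameter estimation for a class of systems nonlinear in the parameters, arXiv:0903.2361.
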